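# STRAIGHT LATENT PATHS AND RANK-ONE SYMMETRY: A BELTRAMI THEOREM IN EVERY LATENT DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Latent flow matching interpolates linearly between codes and decodes the result. We determine the closed Riemannian manifolds on which some encoder and decoder turn these straight paths into geodesics. With $C^1$ maps, any finite latent dimension, and no condition on speed, they are exactly the flat manifolds and the locally symmetric spaces of rank one. On every other closed manifold, each such representation has arbitrarily short transports whose excess action survives every choice of coupling and time schedule. The regularity assumption is sharp: with a Lipschitz decoder, every closed manifold has a representation that reproduces short geodesics at constant speed. Unlike Beltrami's theorem, the classification has no local version. The proof shows that one derivative of the decoder forces the metric to be algebraic in suitable charts, and then uses compactness to obtain symmetry. One case relies on the metric Blaschke theorem, a 2026 preprint.

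## 1 INTRODUCTION

Flow matching commonly uses linear paths between coupled endpoints (Lipman et al., 2023; Tong et al., 2024). On a curved data manifold, intrinsic optimal transport (OT) moves mass along geodesics. Anonymous (2027) compares the two motions on circles, spheres, and flat product tori. In those examples a projected chord traces the correct geodesic at the wrong speed. That work also shows that straightness depends on the feature map in which it is measured.

These observations leave a basic question. Is the mismatch caused by a poor representation, or by the manifold? A practitioner can learn the encoder, learn the decoder, add latent coordinates, and change the schedule. We allow all of these choices at once.

**Can some representation make straight paths geodesic?** For $C^1$ models of a closed manifold, this is possible precisely when the universal cover is Euclidean space, a round sphere, or a real, complex, quaternionic, or octonionic projective or hyperbolic space. Non-round ellipsoids, tori of revolution, and $\mathbb S^2\times\mathbb S^1$ are excluded in every latent dimension.

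**Where does the obstruction come from?** We differentiate a decoded chord at its starting point. The direction from $x$ to $y$ then becomes a rational function of the code of $y$. We show that this property alone makes the metric algebraic, and that it controls both the cut locus and the growth of volume.

**Which hypotheses matter?** Lipschitz decoders exist for every metric, with an encoder made of polynomials of degree at most three. Smooth decoders exist locally on some spaces that are not locally symmetric. Both differentiability and compactness are therefore essential.

## 2 RELATED WORK

**Latent and intrinsic interpolation.** Riemannian flow matching builds geometric interpolants into its target (Chen & Lipman, 2024). Michelis & Becker (2021) measure how far decoded lines are from geodesics. Braunsmann et al. (2022) train encoders with small bending and distortion to improve linear interpolation. The exact calculations of Anonymous (2027) fix the embedding and decode by nearest-point projection. We ask whether any encoder and decoder can remove the discrepancy.

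**Metrics with prescribed geodesics.** Beltrami's theorem (1865), in its classical extension to all dimensions, says that a metric with straight geodesics in a chart has constant curvature. This is the local case in which the latent and manifold dimensions agree. Timorin (2001) treats Kähler metrics whose geodesics are circles. For an isometric encoder and nearest-point decoding, our Eq. (2) describes submanifolds with geodesic normal sections (Chen & Verheyen, 1984). Feragen et al. (2015) obtain flatness from positive definiteness of geodesic Gaussian kernels. Our hypothesis involves only unparametrized geodesics, and it assumes no relation between latent and intrinsic distances.

**Global rigidity.** The last steps of the proof use the metric Blaschke theorem (OpenAI, 2026), a theorem of Lebedeva (2005) extending Burago & Ivanov (1994), and a theorem of Zimmer (2012) extending Knieper (2012). Our contribution is to derive their hypotheses from a latent representation. The observation that a flow-invariant volume density is an exponential polynomial comes from Nikolayevsky (2005). Our constructions use Riemannian centers of mass (Karcher, 1977) and Kergin interpolation (Kergin, 1980).

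## 3 MODELS BEING CLASSIFIED

Let $M$ be a closed, connected, smooth Riemannian manifold of dimension $n\ge2$, with distance $d$. For nearby points put
$$\ell(x,y)=\exp_x^{-1}y,\qquad \gamma_t(x,y)=\exp_x(t\ell(x,y)),\qquad E(x,y)=\frac{\ell(x,y)}{d(x,y)}=-\nabla_xd(x,y).$$

**Latent models.** A *latent model* consists of an encoder $F:M\to\mathbb R^N$ and a decoder $\pi$ from an open neighborhood of $F(M)$ to $M$, with $\pi\circ F=\mathrm{id}$. Its decoded chords are
$$p_t(x,y)=\pi\big((1-t)F(x)+tF(y)\big),\qquad 0\le t\le1. \tag{1}$$
The model is *geodesic* if, for some $\varepsilon>0$, the path (1) lies on the minimizing arc from $x$ to $y$ whenever $d(x,y)<\varepsilon$. It is *exact* if $p_t=\gamma_t$ for these pairs. It is of class $C^k$ if both maps are.

**The direction relation.** For a $C^1$ geodesic model, let $A(x)=D\pi(F(x))$. Differentiating (1) at $t=0$ gives
$$A(x)\big(F(y)-F(x)\big)=\sigma(x,y)\,\ell(x,y) \tag{2}$$
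for a scalar $\sigma$. Since $A(x)DF(x)=\mathrm{Id}$, we have $\sigma\to1$ uniformly as $d(x,y)\to0$. The rigidity proof uses only Eq. (2), this limit, and the continuity of $A$ and $F$.

Fix a radius below which balls are strongly convex, $\ell$ is smooth on them, and Eq. (2) holds with $\sigma>1/2$. We call such balls *admissible*, both in $M$ and in its universal cover $\widetilde M$.

## 4 CLASSIFICATION AND THE ROLE OF SYMMETRY

**Theorem 1 (Latent Beltrami theorem).** *The following are equivalent.*

*(a) $M$ has a $C^1$ geodesic latent model of some finite dimension.*

*(b) $M$ has a $C^\infty$ geodesic latent model.*

*(c) $M$ is flat or locally isometric to a symmetric space of rank one.*

For (c)$\Rightarrow$(b), we decode by minimizing a linear combination of functions of distance (Appendix B.7). The implication (b)$\Rightarrow$(a) is immediate. The next three propositions, which all assume (a), give (a)$\Rightarrow$(c).

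### 4.1 FROM ONE DERIVATIVE TO AN ALGEBRAIC METRIC

A smooth function $f$ on a Euclidean ball is *Nash* if $Q(y,f(y))=0$ for some nonzero polynomial $Q$.

**Proposition 2 (Algebraic charts).** *Let $U$ be admissible and $y_0\in U$. There is a coordinate ball $B\ni y_0$, with $\overline B\subset U$, in which the metric and all the maps $E(x,\cdot)$, $x\in U\setminus\overline B$, are Nash. In particular, $M$ is a real-analytic Riemannian manifold.*

The Zariski closure of the codes may have dimension much larger than $n$. We show that each of its points still defines a closed unit vector field. Deformations of such a field are determined, to first order, by the motion of its singular point. Thus the directions have only $n$ algebraic degrees of freedom, and the metric can be recovered from them (Appendices B.1–B.3).

### 4.2 TWO GLOBAL ALTERNATIVES

**Proposition 3 (Cut-locus alternative).** *Either $\widetilde M$ has no cut points, or it is compact and its injectivity radius equals its diameter.*

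The direction from a generic base point extends meromorphically to all of $\widetilde M$. Two geodesics from that point to a generic endpoint must then have parallel initial vectors. A geodesic can therefore stop minimizing only halfway around a closed geodesic (Appendices B.4–B.5).

**Proposition 4 (The case without cut points).** *If $\widetilde M$ has no cut points, then $M$ is flat or locally symmetric of rank one and noncompact type.*

Algebraicity and recurrence make the volume density invariant under the geodesic flow. Algebraicity then forces volume growth to be polynomial or purely exponential (Appendix B.6).

In the compact alternative of Proposition 3, the metric Blaschke theorem identifies $\widetilde M$ as a compact rank-one symmetric space. This completes Theorem 1.

### 4.3 A CONSEQUENCE FOR TRANSPORT ACTION

For a coupling $\zeta$ of $\mu_0$ and $\mu_1$, the decoded marginals prescribed by latent flow matching are $\mu_t^\zeta=(p_t)_\#\zeta$. We measure the length $\int|\dot\mu_t|\,dt$ and the action $\int|\dot\mu_t|^2dt$ of this path in the intrinsic Wasserstein distance $W_2$. This action is a lower bound for the kinetic action of every velocity field that generates the path.

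**Corollary 5 (A gap in every representation).** *Fix any $C^1$ latent model of $M$ and any $\varepsilon>0$.*

*(i) If $M$ is not flat, there are smooth probability densities $\mu_0,\mu_1$, supported in one ball of radius $\varepsilon$, and $\eta>0$, such that $\mu^\zeta$ has action at least $W_2^2(\mu_0,\mu_1)+\eta$ for every coupling $\zeta$.*

*(ii) If $M$ is neither flat nor locally symmetric of rank one, they can be chosen so that $\mu^\zeta$ has length at least $W_2(\mu_0,\mu_1)+\eta$ for every $\zeta$. No time schedule then removes the excess action.*

Appendix B.8 gives the proof.

## 5 CALIBRATING THE HYPOTHESES

**Regularity of the decoder.** The obstruction disappears just below $C^1$.

**Theorem 6 (Lipschitz decoders).** *Every $M$ has an exact latent model with a smooth encoder, a Lipschitz decoder, and $N=\binom{2n+3}{3}-1$. The encoder can be chosen independently of the metric.*

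Moments of degree at most three control a two-point distribution well enough to recover its center of mass (Appendix B.9).

**Compactness.** No local curvature calculation can prove Theorem 1.

**Proposition 7 (A nonsymmetric local model).** *The metric $da^2+4\cosh^2\!a\;g_{\mathbb H^2}$ on $\mathbb R\times\mathbb H^2$ is complete and nowhere locally symmetric. Each of its bounded open subsets has a smooth geodesic latent model.*

Appendix B.10 verifies this example.

## 6 IMPLICATIONS AND SCOPE

For $C^1$ representations of closed manifolds there are three regimes. Flat manifolds allow exact interpolation of nearby pairs. Rank-one locally symmetric manifolds allow the correct arcs, with an unavoidable error in speed. On all other manifolds, some arbitrarily short decoded chords leave their arcs. Spherical and hyperbolic latent spaces do not enlarge the list in Theorem 1. Their geodesics start along the tangential projection of $F(y)-F(x)$, so Eq. (2) still holds.

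The results concern exact identities. They give no rate of approximation as the latent dimension grows, and they do not classify noncompact manifolds.

The metric Blaschke theorem is a preprint, and we use it only to identify the compact alternative in Proposition 3. It is unnecessary when $\pi_1(M)$ is infinite. When $n=2$ or $n$ is odd, the classical sphere case suffices (see McKay, 2013). Propositions 2–4, Theorem 6, and Proposition 7 are independent of it.

## A NOTATION AND CITED RESULTS

We write $SM$ for the unit tangent bundle, $\phi_t$ for the geodesic flow, and $\gamma_v$ for the geodesic with initial vector $v$. Vectors and covectors are identified by the metric.

**Nash functions.** On a ball, a function is Nash exactly when it is smooth and semialgebraic, and it is then real-analytic (Bochnak et al., 1998, Chapters 2 and 8). Nash functions are preserved by field operations, composition, differentiation, and the implicit function theorem. Any two Nash functions on a connected Nash curve are algebraically dependent. By the Tarski–Seidenberg theorem, a function defined by a first-order formula in semialgebraic data is semialgebraic.

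**Global theorems.** We use three results about closed connected Riemannian manifolds.

- **(B)** If the injectivity radius equals the diameter, the manifold is, up to scale, a compact rank-one symmetric space (OpenAI, 2026).
- **(L)** If there are no conjugate points and the fundamental group has polynomial growth, the manifold is flat (Lebedeva, 2005).
- **(Z)** Suppose there are no conjugate points. Suppose also that on the universal cover all Busemann functions are $C^2$ with the same constant Laplacian, and that balls of radius $R\ge1$ have volume between $C^{-1}e^{hR}$ and $Ce^{hR}$. Then the manifold is flat or rank-one locally symmetric of noncompact type (Zimmer, 2012, Theorem 1).

## B PROOFS

Appendices B.1–B.6 assume a $C^1$ geodesic model.

### B.1 CLOSED FIELDS ON THE ZARISKI CLOSURE

Fix an admissible ball $U$, and let $Z\subset\mathbb R^N$ be the real Zariski closure of $F(U)$. For $z\in\mathbb R^N$ define a continuous vector field on $U$ by
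$$V_z(x)=A(x)(z-F(x)).$$
Put $E_z=V_z/|V_z|$ where $V_z\ne0$. By Eq. (2), $E_{F(y)}=E(\cdot,y)$ on $U\setminus\{y\}$.

**Lemma 8.** *For every $z\in Z$, the field $E_z$ is $C^1$ on $\{V_z\neq0\}$ and is closed as a one-form.*

*Proof.* Fix $x_0$ with $V_z(x_0)\ne0$. A polynomial vanishing on $F(U\setminus\{x_0\})$ vanishes on $Z$. Evaluations at points of this set therefore span the dual of the finite-dimensional space of cubic polynomials restricted to $Z$. Hence there are $y_1,\dots,y_K\in U\setminus\{x_0\}$ and real numbers $L_k$ with
$$P(z)=\sum_kL_k\,P(F(y_k))\qquad\text{whenever }\deg P\le3. \tag{3}$$

Take $x$ near $x_0$ and $e\in T_xM$. For a field $W$, let $W^s$ be the parallel transport of $W(\exp_x se)$ back to $x$. The vector
$$|V_z|^2V_z^s-\langle V_z,V_z^s\rangle V_z=|V_z|^2|V_z^s|\,\big(E_z^s-\langle E_z,E_z^s\rangle E_z\big)$$
is a cubic polynomial in $z$, as the left side shows. Apply Eq. (3) to it, divide by $s$, and let $s\to0$. The terms on the right of Eq. (3) converge, because each $E(\cdot,y_k)$ is smooth near $x_0$ and each $|V_{F(y_k)}|$ is continuous.

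Thus the component of $E_z^s$ perpendicular to $E_z$ is differentiable at $s=0$. Since $E_z^s$ is a unit vector tending to $E_z$, its parallel component is $1+O(s^2)$. So $\nabla_eE_z$ exists, and
$$|V_z|^3\,\nabla_eE_z=\sum_kL_k\,|V_{F(y_k)}|^3\,\nabla_eE(\cdot,y_k).$$
The right side is linear in $e$ and continuous in $x$, so $E_z$ is $C^1$. Each $\nabla E(\cdot,y_k)=-\operatorname{Hess}d(\cdot,y_k)$ is symmetric. Hence $\nabla E_z$ is symmetric. □

### B.2 ALGEBRAIC DEPENDENCE OF DIRECTIONS

A *direction ratio* is a function
$$r(y)=\frac{\alpha(\ell(x,y))}{\beta(\ell(x,y))},\qquad x\in U,\quad \alpha,\beta\in T_x^*M,\quad\beta\neq0.$$
It is defined on a dense open subset of $U$. By Eq. (2), $r=R\circ F$ for the rational function $R(z)=\alpha(V_z(x))/\beta(V_z(x))$.

**Lemma 9.** *Any $n+1$ direction ratios, with arbitrary base points, satisfy a nonzero polynomial relation.*

*Proof.* Let $z(s)$ be a smooth curve in $Z$ with $z(0)=F(y)$, where $y\in U$. Put $w=z'(0)$, and suppose $A(y)w=0$. We claim that
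$$\omega:=\partial_sE_{z(s)}\big|_{s=0}\quad\text{vanishes on }U\setminus\{y\}. \tag{4}$$

The vector $\omega(x)$ is the component of $A(x)w/|V_{F(y)}(x)|$ perpendicular to $E(x,y)$. It is continuous and annihilates the radial direction from $y$. Since $A$ is continuous and $\sigma>1/2$, we also have $|\omega(x)|=o(1/d(x,y))$ as $x\to y$.

Let $\kappa$ be a smooth compact arc in $U\setminus\{y\}$, and set $\kappa_\tau=\exp_y(\tau\ell(y,\kappa))$. For fixed $\delta>0$, the arcs with $\delta\le\tau\le1$ sweep out a compact subset of $U\setminus\{y\}$. For small $s$, the form $E_{z(s)}$ is defined and closed near this set, by Lemma 8. Apply Stokes' theorem to the swept rectangle and differentiate in $s$. The radial sides contribute nothing, so
$$\int_\kappa\omega=\int_{\kappa_\delta}\omega=O(\delta)\,o(1/\delta).$$
Letting $\delta\to0$ gives $\int_\kappa\omega=0$ for every arc. This proves (4).

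Now take ratios $r_i=R_i\circ F$ for $0\le i\le n$, defined on a common dense open set $U_1$. The set $F(U_1)$ is Zariski dense in $Z$. Let $Y$ be an irreducible component of $Z$. The points $F(y)$, $y\in U_1$, that are nonsingular points of $Y$ are then Zariski dense in $Y$.

At such a point, (4) shows that the differential of $(R_0,\dots,R_n)|_Y$ vanishes on $T_{F(y)}Y\cap\ker A(y)$. Its rank is therefore at most $n$. On a nonempty Zariski open subset of $Y$, this rank equals the transcendence degree of the functions $R_i|_Y$. So they satisfy a nonzero polynomial relation on $Y$. The product of these relations over all components proves the lemma. □

### B.3 PROOF OF PROPOSITION 2

**The chart.** For $x\ne y_0$, the map $E(x,\cdot)$ is a submersion to $S_xM$ near $y_0$. Its kernel is tangent to the geodesic from $x$. Choose two base points whose kernels at $y_0$ differ. Some $n$ of their direction ratios then form coordinates near $y_0$. Let $B$ be a small coordinate ball. By Lemma 9, every direction ratio is locally Nash in these coordinates wherever it is defined. Consequently $E(x,\cdot)$ is Nash on $B$ for each $x\in U\setminus\overline B$.

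**Derivatives in the base point.** Use a smooth frame on $U$. For each integer $q$, consider the points $x\in U\setminus\overline B$ at which every component of $E(x,\cdot)$ satisfies a nonzero relation of degree at most $q$. This set is relatively closed, as one sees by normalizing the coefficients and taking limits. By Baire's theorem, one of these sets has an interior point $x_*$.

A difference quotient of fixed order at $x_*$ is a linear combination of boundedly many such components. Taking resultants, it satisfies a nonzero relation of bounded degree, and so does its limit. Thus all $x$-derivatives of $E$ at $x_*$ are Nash in $y$.

**The metric.** Choose coordinates $\xi$ centered at $x_*$, and put $u(\xi,y)=\partial_yd(x(\xi),y)\in(\mathbb R^n)^*$. Since $\partial_xd=-E$, every $\xi$-derivative of $u$ of positive order at $\xi=0$ is Nash in $y$. Let $T_y(\xi)$ be the sum of the Taylor terms of $u$ of degrees one through four.

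Consider pairs $(G,u_0)$, with $G$ a positive definite quadratic form, such that
$$G\big(u_0+T_y(\xi)\big)=1+O(|\xi|^5). \tag{5}$$
The inverse metric $G_y$, together with $u(0,y)$, is a solution. We show that it is the only one.

The map $\xi\mapsto u(\xi,y)-u(0,y)$ is a submersion into the ellipsoid
$$\mathcal E=\{b:G_y(u(0,y)+b)=1\}.$$
For any solution of (5), the function $G(u_0+b)-1$ on $\mathcal E$ therefore vanishes to order five at $b=0$. On a plane ellipse in $\mathcal E$ through $0$, this function is a trigonometric polynomial of degree at most two, so it vanishes identically. These ellipses cover $\mathcal E$. The two ellipsoids thus coincide, and $(G,u_0)=(G_y,u(0,y))$.

Condition (5) consists of finitely many polynomial equations with Nash coefficients. Hence $y\mapsto G_y$ is semialgebraic. It is also smooth, so it is Nash. Finally, transition maps between these charts are isometries of analytic metrics and are therefore analytic. □

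### B.4 CONTINUATION OF DIRECTIONS

A *meromorphic* function is locally a quotient of real-analytic functions.

**Lemma 10.** *For a dense set of $x\in\widetilde M$, the direction ratios based at $x$ extend to meromorphic functions on $\widetilde M$.*

*Proof.* Work in an admissible ball $U$ with an analytic frame, so that $\ell:U\times U\to\mathbb R^n$ is analytic.

We first obtain an analytic version of Eq. (2). We use the following consequence of Cramer's rule. A homogeneous linear system in finitely many unknowns, with coefficients analytic on $U$, has finitely many analytic solutions whose values span its solution space on a dense open set.

Write the left side of Eq. (2) as $\widehat A(x)\widehat F(y)$, where $\widehat F=(F,1)$. Consider the system
$$\big(\widehat A(x)b\big)\wedge\ell(x,y)=0\qquad\text{for all }x\in U,$$
with unknown $b$ and parameter $y$. For each $y$, the vector $\widehat F(y)$ is a solution, and $\widehat A(\cdot)\widehat F(y)\not\equiv0$. So there is an analytic solution $b(y)$ with $\widehat A(x)b(y)\not\equiv0$. By continuity, $\widehat A(x)b(\cdot)\not\equiv0$ for $x$ in a nonempty open set.

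Repeat the argument with the matrix as unknown and $x$ as parameter. This gives an analytic matrix $a(x)$ with
$$\big(a(x)b(y)\big)\wedge\ell(x,y)=0,\qquad a(x)b(y)\not\equiv0. \tag{6}$$
The set $U^\circ=\{x:a(x)b(\cdot)\not\equiv0\}$ is open and dense in $U$.

Let $\mathcal K$ be the fraction field of the analytic functions on $U$. For nonempty open $O\subset U^\circ$, let $\mathcal L_O\subset\mathcal K$ be generated over $\mathbb R$ by the direction ratios based in $O$. We claim that $\mathcal L_O$ does not depend on $O$.

After division by $\ell_1(x,\cdot)$, the system
$$\big(a(x)b'\big)\wedge\ell(x,\cdot)=0\qquad\text{for all }x\in O$$
has coefficients in $\mathcal L_O$. Its solution space over $\mathcal K$ therefore has a basis $b^{(1)},\dots,b^{(q)}$ with entries in $\mathcal L_O$. By analyticity in $x$, these vectors solve the equations for every $x\in U$.

The vector $b$ in Eq. (6) is a $\mathcal K$-linear combination of this basis. So for each $x\in U^\circ$, some $a(x)b^{(j)}$ is nonzero. That vector has entries in $\mathcal L_O$ and is proportional to $\ell(x,\cdot)$. Hence the ratios based at $x$ belong to $\mathcal L_O$, which proves the claim.

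Call the common field $\mathcal L(U)$. For admissible balls $U'\subset U$, taking $O=U^\circ\cap U'^\circ$ shows that restriction is a bijection $\mathcal L(U)\to\mathcal L(U')$. These fields thus form a locally constant sheaf of meromorphic functions. Since $\widetilde M$ is simply connected, every local section extends globally. □

### B.5 PROOF OF PROPOSITION 3

Let $c:S\widetilde M\to(0,\infty]$ be the cut time, which is continuous. Fix $x$ as in Lemma 10, and let $h_i$ extend $\ell_i(x,\cdot)/\ell_1(x,\cdot)$. Let $\Omega$ be the open set where all the $h_i$ are analytic.

The map $\exp_x$ is analytic and is a local diffeomorphism on a dense open set. Thus $h_i\circ\exp_x$ is meromorphic, and $\exp_x^{-1}(\Omega)$ has full measure. By the identity theorem,
$$w_i=w_1\,h_i(\exp_xw)\qquad\text{whenever }\exp_xw\in\Omega. \tag{7}$$
In particular, two vectors with the same image in $\Omega$ are parallel.

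For almost every $v\in S_x\widetilde M$, we have $\gamma_v(t)\in\Omega$ for almost every $t$. Take such a $v$ with $c=c(v)<\infty$, and choose $t_j\downarrow c$ with $\gamma_v(t_j)\in\Omega$. By Eq. (7), a minimizing vector from $x$ to $\gamma_v(t_j)$ has the form $s_jv$. Here $|s_j|<t_j$ and $|s_j|\to c$. Since $\gamma_v$ is injective near time $c$, we must have $s_j\to-c$.

It follows that $\gamma_v(-c)=\gamma_v(c)$. The two branches through this point share a sequence of points converging to it, so $\dot\gamma_v(-c)=\pm\dot\gamma_v(c)$. The minus sign would give $\gamma_v(-c+s)=\gamma_v(c-s)$ for all $s$, and hence $v=-v$. Therefore
$$\phi_{2c(v)}v=v. \tag{8}$$
By density and continuity, Eq. (8) holds on the whole open set $\{c<\infty\}$.

The geodesic vector field has no zeros, so Eq. (8) and the implicit function theorem show that the continuous function $c$ is smooth on this set. Length is constant in a smooth family of closed geodesics, by the first variation formula. Hence $c$ is locally constant there.

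Each finite level set of $c$ is now open and closed in $S\widetilde M$, which is connected because $n\ge2$. So either $c\equiv\infty$, or $c$ is a finite constant. In the latter case $\widetilde M$ is compact, and this constant is both its injectivity radius and its diameter. □

### B.6 PROOF OF PROPOSITION 4

Here any two distinct points of $\widetilde M$ lie on a unique geodesic, there are no conjugate points, and $E$ is analytic off the diagonal. Fix $B\subset U\subset\widetilde M$ as in Proposition 2.

Let $J$ be the normal Jacobi tensor along $\gamma_v$ with $J(0)=0$ and $J'(0)=\mathrm{Id}$. Put $\theta(v,t)=\det J(t)$, computed in a parallel orthonormal frame. This is the volume density in polar coordinates. It is analytic on $SM\times\mathbb R$ and positive for $t>0$.

**Step 1: invariance under the flow.** Let $I(v)=\partial_t^k\theta(v,0)$ be any Taylor coefficient. It is a polynomial expression in $v$, the metric, its inverse, the curvature tensor, and its covariant derivatives. It is therefore Nash over $B$.

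Take $v$ over $B$ whose image in $SM$ is recurrent. Such vectors are dense, by Poincaré recurrence. The geodesic $\gamma_v$ meets $U\setminus\overline B$ at some point $x$. Near $\gamma_v(0)$ it is a fiber of the Nash submersion $E(x,\cdot)$. It is thus a Nash curve there, with Nash unit tangent.

Choose $x'\in U\setminus\overline B$ off this geodesic, and consider the analytic curve
$$t\longmapsto\big(E(x',\gamma_v(t)),\,I(\phi_tv)\big)\in\mathbb R^n\times\mathbb R,\qquad t\in\mathbb R.$$
It is injective, because a geodesic through $x'$ meets $\gamma_v$ at most once. Its Zariski closure is irreducible and equals that of any subarc. The closure therefore has dimension one. If $I(\phi_tv)$ is nonconstant, it follows that it takes each value only finitely often.

On the other hand, suppose $I(\phi_{t_1}v)\ne I(v)$, and fix a value strictly between these two. If $T_j\to\infty$ and $\phi_{T_j}v\to v$ in $SM$, that value is attained between times $T_j$ and $T_j+t_1$ for all large $j$. This is a contradiction. So $I$ is constant along the orbit of $v$. Density and analyticity now give
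$$\theta(\phi_sv,t)=\theta(v,t)\qquad\text{for all }v,s,t. \tag{9}$$

**Step 2: exponential polynomials.** By Eq. (9), $\theta(v,t-s)$ is the determinant at time $t$ of $n-1$ normal Jacobi fields along $\gamma_v$. The space of these fields has dimension $2n-2$. So the translates of $\theta(v,\cdot)$ span a space of dimension at most $\binom{2n-2}{n-1}$. Consequently $P_v(\partial_t)\theta(v,\cdot)=0$ for a minimal monic real polynomial $P_v$ of bounded degree. By Eq. (9), $P_v$ is flow-invariant.

Consider the open subset $\{E(x,y):x\in U\setminus\overline B,\ y\in B\}$ of $S\widetilde M$. Restrict first to where $\deg P_v$ is maximal, and then to where the number of distinct roots is maximal. We obtain a nonempty connected open set $\mathcal O$ on which
$$\theta(v,t)=\sum_jq_j(v,t)\,e^{\lambda_j(v)t}. \tag{10}$$
Here the $\lambda_j$ are distinct, the $q_j$ are nonzero polynomials in $t$, and both depend analytically on $v$.

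Suppose the only exponent is zero throughout $\mathcal O$. Then some $\partial_t^k\theta$ vanishes on $\mathcal O\times\mathbb R$, and hence everywhere. So $\widetilde M$ has polynomial volume growth, and $\pi_1(M)$ has polynomial growth. By (L), $M$ is flat.

Otherwise, shrink $\mathcal O$ so that one exponent is nowhere zero.

**Step 3: the exponents are constant.** Fix $v\in\mathcal O$, with base point $x$, and use polar coordinates about $x$ on $B$. The angular map $E(x,\cdot)$ is Nash. The radial field $\nabla t$ is also Nash, because it is a unit field spanning the kernel of the differential of that map.

Choose $n-1$ Cartesian components $v_i$ as local coordinates on the sphere. Then $dt,dv_1,\dots,dv_{n-1}$ form a Nash coframe. The dual fields $\partial_t,\partial_{v_i}$ are Nash, and so is the density $\theta$.

Restrict $\theta$, the functions $\partial_{v_i}\theta$, and all their $t$-derivatives to a short arc of $\gamma_v$ in $B$. This arc is a Nash curve. The restrictions therefore generate a field $\mathcal T$ of transcendence degree at most one over $\mathbb C$, and $\mathcal T$ is closed under $d/dt$.

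If $\sum_j\tilde q_j(t)e^{\lambda_jt}$ belongs to $\mathcal T$, then so does each summand, by applying polynomials in $d/dt$. Repeated application of $d/dt-\lambda_j$ gives $e^{\lambda_jt}\in\mathcal T$ if $\tilde q_j\neq0$. It also gives $t\in\mathcal T$ if $\tilde q_j$ is nonconstant.

By Eq. (10), $\mathcal T$ contains $e^{\lambda t}$ for some $\lambda\ne0$. Since $t$ and $e^{\lambda t}$ are algebraically independent, $t\notin\mathcal T$. Hence each $q_j$ is constant in $t$. Applying the same reasoning to
$$\partial_{v_i}\theta=\sum_j\big(\partial_{v_i}q_j+t\,q_j\,\partial_{v_i}\lambda_j\big)e^{\lambda_jt}$$
gives $\partial_{v_i}\lambda_j=0$. Moreover, all the $\lambda_j$ are rational multiples of $\lambda$, because their exponentials are algebraically dependent on $e^{\lambda t}$.

Each $\lambda_j$ is thus annihilated by the vertical vector fields and by the geodesic vector field. These fields and their brackets span the tangent space of $S\widetilde M$. So the $\lambda_j$ are constant on $\mathcal O$. The resulting differential equation for $\theta$ extends to all of $SM$ by analyticity, and gives
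$$\theta(v,t)=\sum_jq_j(v)e^{\lambda_jt}, \tag{11}$$
with analytic coefficients $q_j\not\equiv0$.

The exponents lie in $\lambda\mathbb Q$ and are closed under conjugation, so they are all real or all imaginary. Imaginary exponents would make $\theta$ periodic in $t$. This is impossible, because $\theta(v,0)=0$ and $\theta(v,t)>0$ for $t>0$. The exponents are therefore real. They are symmetric about zero, since $\theta(v,-t)=(-1)^{n-1}\theta(-v,t)$. Let $h>0$ be the largest, and let $q$ be its coefficient.

**Step 4: horospheres and volume.** By the triangle inequality, the functions $d(\cdot,\gamma_v(-t))-t$ are nonincreasing in $t>0$. They all vanish at $\gamma_v(0)$, so their Laplacians at that point are nonincreasing as well. By Eq. (9), these Laplacians equal $\partial_t\log\theta(v,t)$.

On the dense set $\{q\ne0\}$, this quantity tends to $h$. Hence $\partial_t\log\theta\ge h$ there, and by continuity everywhere. At a zero of $q$, Eq. (11) would give a limit smaller than $h$. So $q$ has no zeros, and $q>0$ on the compact space $SM$.

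It follows that balls of radius $R\ge1$ in $\widetilde M$ have volume comparable to $e^{hR}$. It also follows that $\partial_t\log\theta\to h$ uniformly in $v$. Every Busemann function thus satisfies $\Delta b=h$ in the sense of distributions, and is smooth by elliptic regularity. Theorem (Z) completes the proof. □

### B.7 SMOOTH MODELS OF THE SYMMETRIC GEOMETRIES

Assume (c) of Theorem 1, and rescale the metric to its standard normalization. Let $f(r)$ be $r^2$, $\sin^2r$, or $\sinh^2r$ in the flat, compact, or noncompact case respectively.

On small balls, $f(d(x,y))$ is a finite sum $\sum_a\alpha_a(x)\beta_a(y)$ with smooth factors. This is clear in the flat case. For spheres and real hyperbolic spaces, $\cos d$ and $\cosh d$ are bilinear in the standard coordinates. For the remaining spaces, $\cos^2d$ or $\cosh^2d$ is the trace pairing of the idempotents representing $x$ and $y$ (Besse, 1978, Chapter 3; Mostow, 1973, Section 19).

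Cover $M$ by finitely many balls $B(o_i,\rho)$ such that a factorization holds on each $B(o_i,3\rho)$. Let $\psi_i$ be a partition of unity subordinate to the cover. Let $\chi_i$ be a smooth function equal to one on $B(o_i,2\rho)$ and supported in $B(o_i,3\rho)$. Put
$$H=(\psi_i\alpha_{ia})_{i,a},\qquad F=(\chi_i\beta_{ia})_{i,a}.$$
Then $\langle H(x),F(y)\rangle=f(d(x,y))$ whenever $d(x,y)<\rho$. Append the coordinates of an embedding of $M$ to $F$, and append zeros to $H$.

The function $\langle H(\cdot),F(y)\rangle$ has a nondegenerate critical point at $y$. Since $F$ embeds a compact manifold, the implicit function theorem gives a smooth map $\pi$ near $F(M)$. It sends $z$ near $F(y)$ to the unique critical point of $\langle H(\cdot),z\rangle$ near $y$.

Let $z=(1-t)F(x)+tF(y)$, with $x$ and $y$ close. Near these points, $\langle H(\cdot),z\rangle$ equals
$$(1-t)f(d(\cdot,x))+t\,f(d(\cdot,y)).$$
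By the intermediate value theorem, some $s\in[0,d(x,y)]$ solves $(1-t)f'(s)=tf'(d(x,y)-s)$. The point at distance $s$ along the minimizing arc is critical, so it is $\pi(z)$. The model is therefore geodesic. In the flat case $s=t\,d(x,y)$, and the model is exact. □

### B.8 PROOF OF COROLLARY 5

We first show that an exact $C^1$ model forces flatness. By Theorem 1, $M$ is locally symmetric. If it is not flat, some unit-speed geodesic $\gamma$ has a parallel unit normal field $e$ that is an eigenvector of the Jacobi operator, with eigenvalue $k\ne0$.

Exactness means that $\sigma\equiv1$ in Eq. (2). Differentiating that equation in $y$ gives
$$\big\langle A(\gamma(s))\,DF(\gamma(t))\,e(t),\,e(s)\big\rangle=\Psi(t-s),\qquad \Psi(r)=\frac{\sqrt k\,r}{\sin(\sqrt k\,r)}.$$
The small translates of $\Psi$ therefore span a finite-dimensional space. So $\Psi$ solves a linear differential equation with constant coefficients and is entire. This contradicts its pole at $\pi/\sqrt k$.

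For (i), we can thus find arbitrarily close $x,y$ and some $t\in(0,1)$ such that $p=p_t(x,y)$ differs from $\gamma_t(x,y)$. Then
$$\frac{d(x,p)^2}{t}+\frac{d(p,y)^2}{1-t}>d(x,y)^2.$$
Choose smooth densities supported sufficiently near $x$ and $y$. By continuity, $\mu_t^\zeta$ is supported near $p$, uniformly in $\zeta$. The action is at least
$$\frac{W_2^2(\mu_0,\mu_t^\zeta)}{t}+\frac{W_2^2(\mu_t^\zeta,\mu_1)}{1-t},$$
and this exceeds $W_2^2(\mu_0,\mu_1)$ by a positive amount independent of $\zeta$.

For (ii), Theorem 1 lets us choose $p$ off the minimizing arc, so that $d(x,p)+d(p,y)>d(x,y)$. The length is at least $W_2(\mu_0,\mu_t^\zeta)+W_2(\mu_t^\zeta,\mu_1)$, and the same concentration argument applies. Under any time schedule on $[0,1]$, the action is at least the squared length. □

### B.9 PROOF OF THEOREM 6

Embed $M$ smoothly in $\mathbb R^{2n}$, and let $F$ list all monomials of degrees one, two, and three. For $m=(1-t)\delta_x+t\delta_y$ with $d(x,y)\le\varepsilon$, put
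$$z(m)=\int F\,dm,\qquad \bar m=\gamma_t(x,y).$$
We claim that, for small $\varepsilon$,
$$d(\bar m,\bar m')\le C\,|z(m)-z(m')|. \tag{12}$$

The measures $m$ and $m'$ are supported on four points $x_0,\dots,x_3$, with repetitions allowed. For smooth $\varphi$ on $\mathbb R^{2n}$, the Kergin polynomial
$$\sum_{j=0}^3\int_{\Sigma_j}D^j\varphi\Big(\sum_{i=0}^js_ix_i\Big)[x-x_0,\dots,x-x_{j-1}]\,ds$$
agrees with $\varphi$ at these points. Here $\Sigma_j$ is the standard simplex, of volume $1/j!$ (Micchelli, 1980). This polynomial has degree at most three. Its coefficients are bounded by a constant times the $C^3$ norm of $\varphi$ on a ball containing $M$. Since $m$ and $m'$ have equal mass,
$$\Big|\int\varphi\,d(m-m')\Big|\le C\,\|\varphi\|_{C^3}\,|z(m)-z(m')|. \tag{13}$$

Choose $\rho$ below the convexity radius, and so small that $\operatorname{Hess}_p\frac12d(p,y)^2\ge\frac12g$ whenever $d(p,y)\le\rho$. Let $K$ be a smooth function on $M\times\mathbb R^{2n}$ that equals $\frac12d(p,y)^2$ for these pairs. Put $K_m(p)=\int K(p,y)\,dm(y)$. If $\varepsilon\le\rho/2$, then $\nabla K_m(\bar m)=0$, and $\operatorname{Hess}K_m\ge\frac12g$ within distance $\rho/2$ of $\bar m$.

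If $d(\bar m,\bar m')\le\rho/2$, apply Eq. (13) to the first derivatives of $K$ in $p$. This gives
$$\tfrac12d(\bar m,\bar m')\le|\nabla K_m(\bar m')|=|\nabla(K_m-K_{m'})(\bar m')|\le C\,|z(m)-z(m')|.$$
If instead $d(\bar m,\bar m')>\rho/2$, use the degree-one coordinates of $z(m)$ and $z(m')$. They lie within $O(\varepsilon)$ of $\bar m$ and $\bar m'$. For small $\varepsilon$, this bounds $|z(m)-z(m')|$ below by a positive constant. Since $M$ has finite diameter, Eq. (12) follows in both cases.

The map $z(m)\mapsto\bar m$ is therefore well defined and Lipschitz. Extend its coordinates to a Lipschitz map $\mathbb R^N\to\mathbb R^{2n}$. On the preimage of a thin tubular neighborhood of $M$, compose this map with nearest-point projection. The result is an exact Lipschitz decoder. □

### B.10 PROOF OF PROPOSITION 7

The warped product is complete and simply connected. Its curvature operator is diagonal on the coordinate planes, with sectional curvatures
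$$-1,\qquad-1,\qquad-\frac{1/4+\sinh^2a}{\cosh^2a}.$$
It is thus a Hadamard manifold whose scalar curvature is nonconstant on every open set.

The product of $\mathbb R$ with a geodesic of $\mathbb H^2$ is a totally geodesic hyperbolic plane, written in Fermi coordinates. Any two points lie in such a plane. If their projections to $\mathbb H^2$ are at distance $\delta$, then
$$\cosh d=\cosh a\cosh a'\,(2\cosh^2\delta-1)-\sinh a\sinh a'.$$
Since $\cosh\delta$ is bilinear in hyperboloid coordinates, $\cosh d$ is a finite sum of products of smooth functions of the two points. The construction of Appendix B.7, with $f(r)=2(\cosh r-1)$, therefore applies on a neighborhood of any compact set. □
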